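# Support Complexity of Relevance-Based Embeddings: Tight Lower Bounds via Almost Idempotent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A relevance-based embedding (RBE) represents a query by the scores that an expensive ranker gives to a few support items. The CUR approximation uses these scores linearly, while neural RBE passes them through a network. In this paper, we determine how many support items the two approaches need in the worst case in high dimension, up to constants in the exponent. Consider rankers with any fixed number of bounded derivatives on a $d$-dimensional query space, and a small uniform error $\varepsilon\ge 1/d$. Neural RBE needs $\varepsilon^{-\Theta(d)}$ support items, whereas the best linear scheme needs $\exp(\varepsilon^{-\Theta(d)})$. The lower bound holds for every selection strategy and extends to low-degree polynomial schemes. We also show that neural RBE itself cannot avoid exponential dependence on $d$, even for an analytic ranker arbitrarily close to cosine similarity and with adaptively chosen support items. Both results come from one idea: error-correcting codes give low-rank kernels that are almost idempotent, and such kernels can be corrected to an exact identity matrix without losing smoothness.

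## 1 Introduction

Search engines and recommender systems rank items $i\in I$ for a query $q\in Q$ by a relevance function $R(i,q)$. The most accurate rankers process the pair jointly and are too expensive to apply to a whole catalog. Candidates are therefore retrieved by a dual encoder, which replaces $R(i,q)$ with a dot product of two separately computed vectors.

One way to obtain these vectors is to call the heavy ranker itself. Yadav et al. (2022) score each query against $m$ support items from the catalog and predict the remaining scores by the CUR decomposition. Shevkunov et al. (2026) feed the same scores to a neural network and prove that the resulting embeddings approximate every continuous ranker uniformly. Their experiments show gains both from the network and from a careful choice of support items. They leave the convergence rate and a deeper study of support selection open.

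The number $m$ is the cost of embedding one query, so two questions arise. Does the network reduce this cost in an essential way, or could CUR with ideal support items do as well? And can a good selection strategy make the cost polynomial in the dimension, at least for very regular rankers?

For the first question, we prove an exponential gap on the standard smoothness classes. There are smooth rankers with $M$ items and only $O(\log\log M)$ query coordinates for which CUR must use *all* $M$ items to reach a fixed accuracy, while neural RBE needs $(\log M)^{O(1)}$. In terms of rates, the convergence exponent of CUR can be as small as $d^{-\Omega(d)}$, while that of neural RBE is at least $1/(2d)$. Rank is not the obstacle, since these rankers have good low-rank approximations.

For the second question, the answer is negative. If the ranker is cosine similarity in $\mathbb R^d$, then $d$ support items suffice. If each item may first apply its own linear map to the query, within $1\%$ of the identity, then $2^{\Omega(d)}$ calls can be necessary to find the best item.

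## 2 Related Work

In this section, we compare our results with the closest earlier bounds.

Approximating a family of functions by the span of a few of its members is the subject of the **reduced basis method**. In Hilbert spaces, greedy selection preserves algebraic approximation rates (Binev et al., 2011). In Banach spaces, DeVore et al. (2013) show that a rate $m^{-\alpha}$ for arbitrary subspaces gives the greedy rate $m^{-\alpha+1/2+o(1)}$, and that the loss of $\sqrt m$ can occur. For rankers with $s$ derivatives in $d$ dimensions, $\alpha=s/d$. Their theorem thus gives an algebraic rate when $d<2s$ and no rate otherwise. We study the high-dimensional side of this threshold.

Better uniform bounds are available for **positive definite kernels**. Jeong et al. (2025) prove the rate $m^{-1/d}$ for pivoted Cholesky on Lipschitz kernels, and Neumayer et al. (2026) apply the Hilbert space theory to uniform recovery in reproducing kernel spaces. General rankers lack this structure. **Nonlinear decoders**, in particular polynomial ones, are used in model reduction when low-rank approximation is poor (Aghili et al., 2026; Koike et al., 2026). Our separation holds even when it is good.

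Exponential lower bounds on the number of evaluations are known for **misspecified linear models**. Du et al. (2020) and Lattimore et al. (2020) take nearly orthogonal vectors and replace their small inner products by zeros. A ReLU neuron has the same effect (Dong et al., 2021). These examples rely on an unrestricted perturbation or on a link function that is constant on an interval. A fixed nonconstant analytic link takes each value finitely often on $[-1,1]$, so the polynomial method of Delsarte et al. (1977) limits such examples to polynomial size. Moreover, for analytic families with $d$ parameters, $2d+1$ generic evaluations distinguish all distinguishable parameters (Sontag, 2002). We show that analyticity does not help when evaluations must come from a given catalog.

Our **tools** are classical: restriction of polynomials to axis-parallel lines (Babai et al., 1991), expander codes (Tanner, 1981; Sipser & Spielman, 1996), and the binomial series that turns an almost idempotent element of a Banach algebra into an idempotent. To our knowledge, the almost idempotent kernels below and the resulting bounds are new.

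## 3 Support Complexity

### 3.1 Preliminaries

Let $I$ and $Q$ be compact and let $R:I\times Q\to\mathbb R$ be continuous. For finite sets $S_I\subset I$ and $S_Q\subset Q$, we write $R(S_I,q)$ and $R(i,S_Q)$ for the corresponding vectors of scores. A *neural RBE* is an approximation
$$\tilde R(i,q)=\langle f_I(R(i,S_Q)),\,f_Q(R(S_I,q))\rangle,$$
where $f_I$ and $f_Q$ are MLPs. A *degree-$p$ scheme* is an approximation
$$\tilde R(i,q)=\pi_i(R(S_I,q)),$$
where each $\pi_i$ is an arbitrary polynomial of degree at most $p$. The set $S_I$ and all coefficients may depend on the entire ranker. Schemes with $p=1$ are called *linear*. They include CUR with any support queries, regularization or middle matrix. The *error* of an approximation is $\sup_{i,q}|R(i,q)-\tilde R(i,q)|$.

Let $s\ge1$ be an integer. A ranker is *$s$-smooth* if $Q$ is the Euclidean unit ball of $\mathbb R^d$ and each $R(i,\cdot)$ is a $C^s$ function whose derivatives of orders $0,\dots,s$ along unit vectors are bounded by $1$ in absolute value.

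We start with two elementary covering bounds (see Appendix A.1 for the proof).

**Proposition 3.1.** *Let $Q$ lie in the unit ball of $\mathbb R^d$, let $|R|\le1$, and let each $R(i,\cdot)$ be $1$-Lipschitz. For $0<\varepsilon\le1$, put $N=(15/\varepsilon)^d$. Then error $\varepsilon$ is achieved by a neural RBE with at most $N^2$ support items, and by a linear scheme with at most $(5/\varepsilon)^N$ support items.*

The linear scheme here merely copies the score of the most similar support item. It shows that uniform convergence alone does not separate the two approaches.

### 3.2 CUR Approximation

One would expect linear combinations to be far better than copying, since all items are close to a space of dimension $N$. Our main result is that in the worst case they are not (the proof is in Appendix A.2).

**Theorem 3.2.** *For every $s$, there are $d_0$ and $\varepsilon_0>0$ with the following property. Let $d\ge d_0$, $0<\varepsilon\le\varepsilon_0$ and $1\le p\le\varepsilon^{-1/2}$. Then there is an $s$-smooth ranker with $M$ items, where*
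$$\log M\ \ge\ \min(d,1/\varepsilon)^{d/(256s)}\,\log(1/\varepsilon),$$
*such that every degree-$p$ scheme with fewer than $M$ support items has error at least $2\varepsilon$.*

Let $m_{\rm nn}(d,\varepsilon)$ be the least number of support items with which neural RBE achieves error $\varepsilon$ for all $s$-smooth rankers. Define $m_p(d,\varepsilon)$ in the same way for degree-$p$ schemes. The following consequences are proved in Appendix A.3.

**Corollary 3.3.** *Let $d\ge d_0$. All constants below depend only on $s$.*

1. *If $1/d\le\varepsilon\le\varepsilon_0$ and $1\le p\le\varepsilon^{-1/2}$, then*
$$m_{\rm nn}(d,\varepsilon)=\varepsilon^{-\Theta(d)},\qquad m_p(d,\varepsilon)=\exp\big(\varepsilon^{-\Theta(d)}\big).$$
2. *There is a single $s$-smooth ranker for which, for all large $m$, every linear scheme with $m$ support items has error at least $c\,m^{-\gamma}$, where $c>0$ and $\gamma=(s+1)\,d^{-d/(256s)}$.*

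For the ranker in the second part, neural RBE has error $O(m^{-1/(2d)})$ by Proposition 3.1. Piecewise Taylor expansion also gives an $m$-dimensional dual encoder with error $O_{d,s}(m^{-s/d})$. The loss therefore comes from requiring the query embedding to be linear in the scores of actual items.

The error in Theorem 3.2 is not confined to one exceptional query. The proof gives a query distribution under which $\mathbb E_q\max_i|R(i,q)-\tilde R(i,q)|\ge\varepsilon$ whenever $|S_I|\le M/2$.

### 3.3 Selecting Support Items

The bound for neural RBE is still exponential in $d$. To see whether more regularity helps, let queries be unit vectors and let each item consist of a unit vector $u_i$ and a matrix $H_i$. Consider
$$R(i,q)=\frac{\langle u_i,H_iq\rangle}{\|H_iq\|},\qquad \|H_i-\mathrm{Id}\|_{\rm op}\le\delta. \tag{1}$$
This ranker is a residual linear layer conditioned on the item, followed by normalization and a dot product. It is analytic in $(u_i,H_i,q)$ and differs from the dual encoder $\langle u_i,q\rangle$ by $O(\delta)$. The following theorem is proved in Appendix A.4.

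**Theorem 3.4.** *For every $\delta\in(0,1/2]$, there is $c>0$ such that, for all large $d$, there are $M\ge2^{cd}$ items of the form (1) and unit queries $q_1,\dots,q_M\in\mathbb R^d$ with*
$$R(i,q_j)=\begin{cases}\ \ 1/\sqrt{12},&i=j,\\-1/\sqrt{12},&i\ne j.\end{cases}$$
*Suppose an algorithm learns about the query only through $T$ ranker calls on catalog items and then returns $K$ candidates. For a uniformly random $q_j$, the candidates include the best item with probability at most $(T+K)/M$. This holds for randomized adaptive algorithms with exact scores and unlimited preprocessing.*

The order of the exponent is optimal. Every ranker of the form (1) is $6$-Lipschitz on the sphere, so $(90/\varepsilon)^{2d}$ support items suffice by Proposition 3.1.

The theorem covers all selection strategies of Shevkunov et al. (2026). It also covers per-query selection (Yadav et al., 2023) and graph search (Morozov & Babenko, 2019), as long as they do not read the query's features.

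### 3.4 Almost Idempotent Kernels

Both theorems require an *exact* identity matrix inside a regular ranker, because arbitrarily small differences between scores may reveal the query. Low-rank approximations of the identity are easy to find. The difficulty is to remove their errors in a regular way, and we use the following observation.

**Lemma 3.5.** *Let $A$ be a real matrix with unit diagonal and all other entries below $1/2$. Put $B_{ij}=A_{ij}-A_{ij}^2$. Then*
$$2\cdot\mathbb 1[i=j]-1=\frac{2A_{ij}-1}{\sqrt{1-4B_{ij}}}. \tag{2}$$
*If also $|B_{ij}|<1/4$, then, with $C_t\le4^t$ denoting the Catalan numbers,*
$$\mathbb 1[i=j]=A_{ij}-\sum_{t\ge1}C_{t-1}B_{ij}^t. \tag{3}$$

*Proof.* We have $\sqrt{1-4B_{ij}}=|2A_{ij}-1|$ and $\sum_{t\ge1}C_{t-1}b^t=(1-\sqrt{1-4b})/2$ for $|b|<1/4$. ∎

Small entries of $B$ are not enough for our purposes. We need $B$ to have a factorization of low dimension and small norm. For Theorem 3.2, polynomials over a finite field give one between $\ell_\infty$ and $\ell_1$, and the $t$-th term of (3) is placed at the $t$-th spatial scale of the query space. For Theorem 3.4, expander codes express $B$ as a quadratic form of small operator norm, and (2) becomes the ranker (1).

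### 3.5 Additional Practical Considerations

**Query features.** In Theorem 3.4, the dual encoder $\langle u_i,q\rangle$ always retrieves the best item. Adding the original features to the relevance vector, an option mentioned by Shevkunov et al. (2026), can therefore save exponentially many calls.

**Synthetic support items.** In the same example, the $d$ artificial items $(e_k,\mathrm{Id})$ reveal the query. Constructing support items can thus be exponentially better than selecting them.

## 4 Conclusion & Future Research

In this paper, we determine the worst-case support complexity of relevance-based embeddings in high dimension, up to constants in the exponent. For smooth rankers, the neural transformation saves an exponential over every linear scheme. The remaining exponential dependence on the dimension cannot be removed by support selection or adaptivity, even for nearly linear analytic rankers.

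**Limitations and directions for future research.** The bounds concern worst-case catalogs, and their constants are far from practical. Theorem 3.2 is about the accuracy of scores and does not by itself imply a low hit rate. It is tight only for $\varepsilon\ge d^{-O(1)}$. For fixed $d\ge2s$ and $\varepsilon\to0$, we do not know whether linear schemes always converge at some algebraic rate.

## A Theoretical Analysis

### A.1 Proof of Proposition 3.1

Put $\eta=\varepsilon/5$. Let $S_Q=\{q_1,\dots,q_n\}\subset Q$ be an $\eta$-net with $n\le(3/\eta)^d=N$.

**Neural RBE.** For each pair $a,b$, add to $S_I$ an item maximizing $|R(i,q_a)-R(i,q_b)|$. Given $q$, define weights that sum to one by
$$w_b(q)\ \propto\ \max\big(0,\ 2\eta-\|R(S_I,q)-R(S_I,q_b)\|_\infty\big).$$
Let $q_a$ be a net point within $\eta$ of $q$. Its unnormalized weight is at least $\eta$, so $w$ is a well-defined continuous function of $R(S_I,q)$.

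If $w_b(q)>0$, then $\|R(S_I,q_a)-R(S_I,q_b)\|_\infty<3\eta$. By the choice of $S_I$, the same bound holds for every item. Hence $|R(i,q)-R(i,q_b)|<4\eta$ for all $i$, and $\langle R(i,S_Q),w(q)\rangle$ has error at most $4\eta$. By universal approximation, replacing both maps with MLPs costs at most $\eta$ more.

**Linear scheme.** Divide $[-1,1]$ into at most $5/\varepsilon$ intervals of length at most $\varepsilon/2$. Group the items by the intervals containing their $n$ scores on $S_Q$. Two items in the same group differ by at most $\varepsilon/2+2\eta<\varepsilon$ on $Q$. It suffices to take one support item from each group. ∎

### A.2 Proof of Theorem 3.2

**Step 1: the kernel.** Let $D\ge2$, let $r>4D^2$ be a prime, and put $\delta=D^2/r$. The items are all polynomials over $\mathbb F_r$ in $D$ variables with degree less than $D$ in each variable. There are $M=r^{D^D}$ of them. For a uniform $z\in\mathbb F_r^D$, define
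$$A_{ij}=\Pr[i(z)=j(z)],\qquad B_{ij}=A_{ij}-A_{ij}^2 .$$
Then $A_{ii}=1$, and $0\le A_{ij}\le\delta<1/4$ for $i\ne j$ by the Schwartz–Zippel lemma. So (3) applies.

**Claim 1.** *There are $n\le r^{4D}$, probability vectors $a(j)\in\mathbb R^n$, and vectors $b(i),b'(i)\in\mathbb R^n$ with $\|b(i)\|_\infty\le\delta$ and $\|b'(i)\|_\infty\le1$, such that*
$$A_{ij}=\langle b'(i),a(j)\rangle,\qquad B_{ij}=\langle b(i),a(j)\rangle .$$

*Proof.* Write $Z(z)=\mathbb 1[i(z)=j(z)]$. Let $z,z'$ be independent and uniform, and put
$$z^{(k)}=(z'_1,\dots,z'_k,z_{k+1},\dots,z_D),\qquad E_k=\mathbb E\,Z(z)Z(z^{(k)}).$$
Then $E_0=A_{ij}$ and $E_D=A_{ij}^2$.

Let $\ell$ and $\ell'$ be the lines in coordinate direction $k$ through $z$ and $z^{(k)}$, parametrized by that coordinate. Given these lines, $z_k$ and $z'_k$ are independent and uniform. Also, $z=\ell(z_k)$, $z^{(k-1)}=\ell'(z_k)$ and $z^{(k)}=\ell'(z'_k)$. Therefore
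$$E_{k-1}-E_k=\mathbb E_{\ell,\ell'}\,\mathrm{Cov}_u\big(Z(\ell(u)),Z(\ell'(u))\big), \tag{4}$$
where $u$ is uniform in $\mathbb F_r$. On an axis-parallel line, $i-j$ is either identically zero or has fewer than $D$ roots. If it is identically zero on one of the two lines, the covariance is zero. Otherwise both indicators have mean below $D/r$, so the covariance has absolute value at most $D/r$.

Now choose $k$ uniformly from $\{1,\dots,D\}$, and let $a(j)$ be the distribution of the tuple $\omega=(k,\ell,\ell',j|_\ell,j|_{\ell'})$. The number of possible tuples is at most $D\,r^{2(D-1)}r^{2D}\le r^{4D}$. The item $i$ and the tuple $\omega$ determine $Z$ on both lines. Let $b(i)_\omega$ be $D$ times the covariance in (4), and let $b'(i)_\omega$ be the mean of $Z$ on $\ell$. The formula for $A$ is immediate, and the formula for $B$ follows by summing (4) over $k$. ∎

Put $a_t(j)=a(j)^{\otimes t}$, $b_1(i)=b'(i)-b(i)$, and $b_t(i)=-C_{t-1}b(i)^{\otimes t}$ for $t\ge2$. Each $a_t(j)$ is a probability vector indexed by $[n]^t$. By (3),
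$$\sum_{t\ge1}\langle b_t(i),a_t(j)\rangle=\mathbb 1[i=j],\qquad \|b_t(i)\|_\infty\le2(4\delta)^{t-1}. \tag{5}$$

**Step 2: extracting the linear part.** Bernstein's inequality gives $|\varphi'(0)|\le p\max_{[-1,1]}|\varphi|$ for univariate polynomials of degree at most $p$. By the Hahn–Banach and Carathéodory theorems, there are nodes $\tau_1,\dots,\tau_{p+2}\in[-1,1]$ and weights $c_k$ with $\sum_k|c_k|\le p$ such that $\varphi'(0)=\sum_kc_k\varphi(\tau_k)$ for all these polynomials. Thus, for every multivariate polynomial $\pi$ of degree at most $p$ and every vector $v$,
$$\sum_kc_k\,\pi(\tau_kv)=\langle\nabla\pi(0),v\rangle. \tag{6}$$

**Step 3: the ranker.** For $t\ge1$, let $Q_t\subset Q$ be the ball with center $2^{-t}e_1$ and radius $2^{-t-2}$. These balls are disjoint. By volume comparison, a ball of radius $\rho$ contains at least $(\rho/(4\rho'))^d$ disjoint open balls of radius $\rho'\le\rho/2$. Put
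$$h=\tfrac1{32}\big((p+2)r^{4D}\big)^{-1/d}.$$
Then $Q_t$ contains $(p+2)n^t$ disjoint open balls of radius $h^t$. Denote their centers by $q_{t,\omega,k}$, where $\omega\in[n]^t$ and $1\le k\le p+2$.

Fix a smooth function $\chi_0$ on $\mathbb R$ with $\chi_0(0)=1$ that vanishes on $[1,\infty)$, and put $\chi(y)=\chi_0(\|y\|^2)$. The derivatives of $\chi$ of orders $0,\dots,s$ along unit vectors are bounded by some $\kappa\ge1$ that depends only on $s$. Define
$$R(i,q)=2\sqrt\varepsilon\sum_{t,\omega,k}2^t\,\tau_k\,b_t(i)_\omega\ \chi\!\left(\frac{q-q_{t,\omega,k}}{h^t}\right).$$

In Step 5, we choose the parameters so that
$$\delta\le\varepsilon<1/4,\qquad h^s\ge8\kappa\sqrt\varepsilon. \tag{7}$$
In particular, $h^s\ge16\delta$. By (5), the derivatives of orders at most $s$ of a term at level $t$ are bounded by
$$8\sqrt\varepsilon\,(8\delta)^{t-1}\kappa h^{-st}=\frac{8\kappa\sqrt\varepsilon}{h^s}\Big(\frac{8\delta}{h^s}\Big)^{t-1}\le2^{1-t}.$$
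The terms are supported in disjoint balls. So the series converges in $C^s$, and $R$ is $s$-smooth.

**Step 4: every item is needed.** For an item $j$, define a signed measure on queries by
$$\nu_j(\{q_{t,\omega,k}\})=2^{-t}c_k\,a_t(j)_\omega .$$
Its total variation is $\sum_k|c_k|\le p$. Let $S$ be any set of items and let $\pi$ have degree at most $p$. Applying (6) for each $(t,\omega)$, and then (5), gives
$$\int\pi(R(S,q))\,d\nu_j=2\sqrt\varepsilon\sum_{i\in S}\partial_i\pi(0)\sum_{t\ge1}\langle b_t(i),a_t(j)\rangle=2\sqrt\varepsilon\sum_{i\in S}\partial_i\pi(0)\,\mathbb 1[i=j].$$
In particular, $\int R(j,q)\,d\nu_j=2\sqrt\varepsilon$, while $\int\tilde R(j,q)\,d\nu_j=0$ for every degree-$p$ scheme with $j\notin S_I$. Hence
$$\sup_q|R(j,q)-\tilde R(j,q)|\ge2\sqrt\varepsilon/p\ge2\varepsilon .$$
The same bound holds for the mean of this error under the normalized measure $|\nu_j|$. Averaging these measures over $j$ gives the query distribution mentioned in Section 3.2.

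**Step 5: parameters.** Take a prime $r\in[d^2/\varepsilon,\,2d^2/\varepsilon]$ and put
$$D=\left\lfloor\frac{d\log(1/\varepsilon)}{16s\log r}\right\rfloor .$$
Then $D\le d$, so $\delta\le\varepsilon$. Also, $r^{4Ds/d}\le\varepsilon^{-1/4}$. If $d\ge8s$ and $\varepsilon<1/4$, then $(p+2)^{s/d}\le(1/\varepsilon)^{1/8}$. Therefore $h^s\ge32^{-s}\varepsilon^{3/8}$, which gives (7) for $\varepsilon\le\varepsilon_0(s)$.

Let $\mu=\min(d,1/\varepsilon)$. Since $\log r\le4\max(\log d,\log(1/\varepsilon))$, we have
$$\frac{\log(1/\varepsilon)}{\log r}\ge\frac{\log\mu}{4\log d}.$$
For $d\ge d_0(s)$, this gives $D\ge d\log\mu/(128s\log d)\ge\sqrt d\ge2$. Thus $D^D\ge d^{D/2}\ge\mu^{d/(256s)}$, and
$$\log M=D^D\log r\ge\mu^{d/(256s)}\log(1/\varepsilon).\qquad∎$$

### A.3 Proof of Corollary 3.3

**Part 1.** Proposition 3.1 gives both upper bounds, and Theorem 3.2 gives the lower bound on $m_p$.

For the lower bound on $m_{\rm nn}$, let the items be disjoint bumps of height $3\varepsilon$ and radius $(3\kappa\varepsilon)^{1/s}$. After decreasing $\varepsilon_0$ if necessary, at least $\varepsilon^{-d/(2s)}$ of them fit in $Q$. If an item is not in $S_I$, then the center and a boundary point of its bump both have the zero relevance vector. Their scores for this item differ by $3\varepsilon$, so the error exceeds $\varepsilon$.

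**Part 2.** Put $\Gamma=d^{d/(256s)}$. For each large $t$, take the ranker of Theorem 3.2 with $p=1$ and $\varepsilon=2^{-t}$. It has at least $2^{t\Gamma}$ items. Rescale its query ball onto $Q_t$, multiply its scores by $2^{-(t+2)s}$, and extend them by zero.

The union of these finite families with the zero function is compact in $C(Q)$ and defines an $s$-smooth ranker. On $Q_t$, the items of all other families vanish. Given a large $m$, take the least $t$ with $2^{t\Gamma}>m$, so that $2^{-t}\ge m^{-1/\Gamma}/2$. The error on $Q_t$ is at least
$$2^{-t}\,2^{-(t+2)s}\ge2^{-3s-1}\,m^{-(s+1)/\Gamma}.\qquad∎$$

### A.4 Proof of Theorem 3.4

**Step 1: the code.** Let $\Delta$ be a large even constant and put $\lambda=3/\sqrt\Delta$. By Friedman (2008), for all large $n$ there is a simple $\Delta$-regular graph on $n$ vertices whose random-walk matrix $P$ satisfies $\|P-J\|_{\rm op}\le\lambda$. Here $J$ is the matrix with all entries $1/n$. By the Gilbert–Varshamov bound, there is a binary linear code of length $\Delta$, rate at least $3/4$ and distance at least $\Delta/30$.

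Let $X$ be the set of binary edge labelings in which the labels around every vertex form a codeword. There are $n\Delta/2$ edges and at most $n\Delta/4$ linear constraints, so $|X|\ge2^n$. Both items and queries will be indexed by $X$.

For $i,j\in X$, let $Z(v)=1$ if $i$ and $j$ agree on all edges at $v$, and $Z(v)=0$ otherwise. Put $g=PZ$ and $\theta=29/30$. We write $\mathbb E$ for the average over vertices and suppress the dependence on $(i,j)$. If $Z(v)=0$, then at least $\Delta/30$ edges at $v$ have different labels, and $Z$ vanishes at their other endpoints. Hence
$$Z(v)=0\quad\Longrightarrow\quad g(v)\le\theta. \tag{8}$$

**Step 2: small quadratic forms.** Call a matrix $E\in\mathbb R^{X\times X}$ *$\eta$-small* if
$$E_{ij}=w(j)^\top G_i\,w(j)$$
for unit vectors $w(j)$ and symmetric matrices with $\|G_i\|_{\rm op}\le\eta$. The sum of an $\eta_1$-small and an $\eta_2$-small matrix is $\eta$-small with $\eta=\eta_1+\eta_2$, and the dimensions add. To see this, concatenate the vectors with weights $\sqrt{\eta_1/\eta}$ and $\sqrt{\eta_2/\eta}$, and multiply the two diagonal blocks by $\eta/\eta_1$ and $\eta/\eta_2$.

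The *view* of a labeling at $v$ is its restriction to the edges with an endpoint within distance two of $v$. It takes at most $L=2^{3\Delta^3}$ values. Call $F$ a *local kernel* if $F(v)=\langle\phi_v(i),\phi_v(j)\rangle$ for unit vectors that depend only on the view at $v$. These vectors can be taken in $\mathbb R^L$.

Being a Gram matrix of unit vectors is preserved under entrywise products (take tensor products) and averages (take scaled direct sums). Thus $Z$, $g$, $P(g^\beta)$, $P(Zg^\beta)$ and all their products are local kernels, for integers $\beta\ge0$.

**Claim 2.** *(a) If $F$ and $F'$ are local kernels, then $\mathbb E[F\cdot PF']-\mathbb EF\,\mathbb EF'$ is $\lambda$-small in dimension $2nL$.*

*(b) The matrix $\mathbb E[(1-Z)g^t]$ is $\theta^t$-small in dimension $nL$.*

*Proof.* For (a), let $w(j)$ be the concatenation of all $\phi_v(j)$ and all $\phi'_v(j)$, divided by $\sqrt{2n}$. Define $U_i:(\mathbb R^L)^n\to\mathbb R^n$ by $(U_iy)_v=\langle\phi_v(i),y_v\rangle$, and define $U_i'$ similarly. Both have operator norm one. The required matrix is
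$$G_i=\begin{pmatrix}0&V_i\\V_i^\top&0\end{pmatrix},\qquad V_i=U_i^\top(P-J)U_i',$$
and its norm is at most $\lambda$.

For (b), let $w(j)$ be the concatenation of the one-hot encodings of the $n$ views of $j$, divided by $\sqrt n$. Given $i$, the view of $j$ at $v$ determines $(1-Z(v))g(v)^t$. This value lies in $[0,\theta^t]$ by (8). Place these values on the diagonal of $G_i$, using zero for views that do not occur in $X$. ∎

**Step 3: almost idempotence.** For $W\in\{Z,1-Z\}$, define
$$T^W_{\alpha,\beta}=\mathbb E\big[Zg^\alpha\cdot P(Wg^\beta)\big].$$

**Claim 3.** *The matrix $T^W_{\alpha+1,\beta}-T^W_{\alpha,\beta+1}$ is $4\lambda$-small.*

*Proof.* Put $F=Zg^\alpha P(Wg^\beta)$ and $F'=Wg^\beta P(Zg^\alpha)$. Since $P$ is symmetric and $g=PZ$,
$$T^W_{\alpha+1,\beta}=\mathbb E[F\cdot PZ],\qquad T^W_{\alpha,\beta+1}=\mathbb E[F'\cdot PZ],\qquad \mathbb EF=\mathbb EF'.$$
So the difference equals
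$$\big(\mathbb E[F\cdot PZ]-\mathbb EF\,\mathbb EZ\big)-\big(\mathbb E[F'\cdot PZ]-\mathbb EF'\,\mathbb EZ\big).$$
Each of $F,F'$ is a local kernel or a difference of two. Apply Claim 2(a) at most four times. ∎

Let $A^{(t)}=\mathbb E[Zg^t]$. We have
$$A^{(t)}-A^{(t+1)}=T^{1-Z}_{t,0},\qquad T^{1-Z}_{0,t}=\mathbb E[(1-Z)g^{t+1}].$$
By $t$ applications of Claim 3 and by Claim 2(b), the matrix $A^{(t)}-A^{(t+1)}$ is $(4t\lambda+\theta^{t+1})$-small.

Fix $k\ge1$, and put $A=A^{(k)}$ and $B_{ij}=A_{ij}-A_{ij}^2$. Let $A^{\circ2}$ denote the entrywise square. Since $T^Z_{2k,0}=A^{(2k+1)}$,
$$B=\sum_{t=k}^{2k}\big(A^{(t)}-A^{(t+1)}\big)+\big(T^Z_{2k,0}-T^Z_{k,k}\big)+\big(T^Z_{k,k}-A^{\circ2}\big).$$
The last two terms are $4k\lambda$-small and $\lambda$-small, by Claims 3 and 2(a). In total, Claim 2(a) is used at most $17k^2$ times and Claim 2(b) is used $k+1$ times. Hence $B$ is $(17k^2\lambda+30\theta^k)$-small in dimension at most $36k^2nL$.

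**Step 4: off-diagonal entries.** Let $i\ne j$ and $y=\mathbb E[1-Z]>0$. By (8) and the spectral bound,
$$y/30\le\mathbb E[(1-Z)\cdot P(1-Z)]\le y^2+\lambda y .$$
If $\lambda\le1/120$, this gives $\mathbb EZ\le39/40$. The spectral bound also gives $A^{(t+1)}_{ij}\le A^{(t)}_{ij}\,\mathbb EZ+\lambda$. Therefore $A_{ij}\le(39/40)^k+k\lambda$.

Choose first $k$ and then $\Delta$, both depending only on $\delta$, so that $\lambda\le1/120$ and
$$(39/40)^k+k\lambda<1/2,\qquad 17k^2\lambda+30\theta^k\le\delta/16 .$$
Then (2) applies, and $B_{ij}=w(j)^\top G_iw(j)$ with $\|G_i\|_{\rm op}\le\delta/16$. Since $A$ is the average of a local kernel, $A_{ij}=\langle\psi(i),\psi(j)\rangle$ for unit vectors $\psi(i)\in\mathbb R^{nL}$.

**Step 5: the ranker.** Define
$$q_j=\Big(\tfrac1{\sqrt2}\psi(j),\ \tfrac12,\ \tfrac12w(j)\Big),\qquad u_i=\Big(\sqrt{\tfrac23}\,\psi(i),\ -\tfrac1{\sqrt3},\ 0\Big),$$
$$H_i=\mathrm{diag}\big(\mathrm{Id},\ 1,\ (\mathrm{Id}-16G_i)^{1/2}\big).$$
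The vectors $q_j$ and $u_i$ have unit norm, and $\|H_i-\mathrm{Id}\|_{\rm op}\le16\|G_i\|_{\rm op}\le\delta$. Moreover,
$$\langle u_i,H_iq_j\rangle=\langle u_i,q_j\rangle=\frac{2A_{ij}-1}{\sqrt{12}},\qquad\|H_iq_j\|^2=1-4B_{ij}.$$
By (2), the scores are as stated. The first identity also shows that $\langle u_i,q_j\rangle$ is maximized at $i=j$.

The dimension used is at most $38k^2nL$. Taking $n=\lfloor d/(38k^2L)\rfloor$, and padding the vectors with zeros and the matrices with an identity block, gives $M=|X|\ge2^{cd}$.

**Step 6: adaptive algorithms.** Fix the algorithm's randomness, and run it with every call answered by $-1/\sqrt{12}$. It calls at most $T$ items and returns at most $K$. If $j$ is in neither set, then the actual run on $q_j$ is identical and misses item $j$. So the algorithm succeeds for at most $T+K$ of the $M$ queries. Averaging over its randomness completes the proof. ∎
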